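\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ltwo}{\mathcal{L}^2_{\rho_\X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Last-Iterate Generalization Bound for Online
Stochastic Gradient Descent on Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Guo and Shi showed that $T$ steps of regularized online stochastic gradient
descent (SGD) on a wide two-layer network give excess risk
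$O(T^{-2r(1-\theta)}+T^{-\theta})$ at the last iterate. Here $r$ is the regularity
of the target relative to the neural tangent kernel (NTK), and the step sizes decay
like $t^{-\theta}$. We give a short, self-contained proof of their theorem. The
linearized iterate is centered at its own mean rather than at a regularization path.
One scalar inequality then controls both its bias and its covariance by induction,
and one further induction ties the network to its linearization. The argument also
needs weaker hypotheses. In particular, the width that suffices for the rate
$T^{-\frac{2r}{2r+1}}$ drops from $T^{3+\frac{1}{2r+1}}$ to $T^{1+\frac{3}{2r+1}}$.
\end{abstract}

\section{Introduction}

A very wide neural network trained by a gradient method stays close to its
linearization at the initial weights, and so behaves like a kernel method
\cite{jacot,chizat}. Turning this principle into a learning rate means controlling
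three things together: the nonlinearity of the network, the noise in the gradients,
and the randomness of the kernel. Cao, Guo and Shi \cite{cgs} carried this out for
the last iterate of online SGD, with polynomial width and with step sizes and
regularization parameters that do not depend on the horizon. Our purpose is to prove
their main theorem by a much shorter route.

\paragraph{Learning rates in the NTK regime.}
Nitanda and Suzuki \cite{nitanda} obtained optimal rates for averaged SGD on
two-layer networks by comparing the network with a reference SGD for the
finite-width kernel. The same comparison underlies \cite{cgs}, and we use it too.
Nguyen and M\"ucke \cite{nguyen} treated batch gradient descent at polynomial width.
Later work covers deep networks \cite{zhou-relu,zhou-smooth}, and encoder--decoder
networks trained with a fixed regularization parameter \cite{syz}. These results
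concern other algorithms or architectures. For the theorem considered here, the only
earlier proof we know is the original one.

\paragraph{Stochastic approximation for least squares.}
The parameter schedule goes back to Tarr\`es and Yao \cite{tarres}, who analyzed
kernel SGD by tracking a moving ridge solution, the regularization path; see
\cite{yang} for operator-valued kernels. The proof in \cite{cgs} takes this route.
Another line of work studies the covariance matrix of the iterate in the
semidefinite order. Jain et al.\ \cite{jain} bound the stationary covariance of
constant-step SGD by a multiple of the step size times the identity, and Wu et al.\
\cite{wu} use covariance recursions for decaying steps. Our variance estimate adapts
the bound of \cite{jain} to the schedule of \cite{tarres}.

\paragraph{Other ingredients.}
The remaining tools are also known. Splitting an SGD iterate about its mean is
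standard; see \cite{kahale} for a recent use with time-dependent regularization. We
describe the mean by a spectral filter, as in \cite{bauer}. The bound on the squared
norm of an iterate by the sum of the step sizes is familiar from online kernel
learning \cite{ying}, and a bound of this kind is used for networks in
\cite{zhou-smooth}. The Taylor estimates and the resolvent comparison of the two
kernels have counterparts in \cite{cgs}.

\paragraph{Main contributions.}
What we add is a way of combining these tools that removes most of the original
argument.
\begin{enumerate}
\item \textbf{One inequality for bias and variance.}
The step sizes and the regularization parameters satisfy the same one-step
inequality, \eqref{eq:key} below. Applied to the former it bounds the variance, and
applied to the latter it bounds the bias. We need no drift estimate for a
regularization path, and no preliminary bound on the expected risk or the expected
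supremum norm of the iterates.
\item \textbf{Weaker hypotheses.}
The three width conditions of \cite{cgs} are replaced by the single weaker condition
$M\ge T^{4-3\theta}$. One of the two restrictions on the step size disappears, and
every $\theta\in(0,1)$ is allowed.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the theorem
and compares the two proofs. Section~\ref{sec:proof} contains the proof, apart from a
standard concentration estimate that is derived in Section~\ref{sec:appendix}.

\section{Preliminary}\label{sec:prelim}

Let $\rho$ be a Borel probability measure on $\X\times\mathcal Y\subset\R^d\times\R$,
with marginal $\rho_\X$ and regression function $g_\rho(x)=\E[y\mid x]$. We write
$\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm
of $\Ltwo$, so that a predictor $g$ has excess squared risk $\|g-g_\rho\|_\rho^2$.
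The Euclidean norm is $\|\cdot\|_2$, the supremum norm on $\X$ is $\|\cdot\|_\infty$,
and $\preceq$ is the semidefinite order.

\subsection{Two-layer Neural Networks}

For an even width $M$ and parameters $\Theta=(a_j,b_j,c_j)_{j=1}^M\in\R^{M(d+2)}$, put
\[
g_\Theta(x)=\frac1{\sqrt M}\sum_{j=1}^M a_j\,\sigma(b_j^\top x+\gamma c_j).
\]
The initialization $\Theta^{(0)}$ is symmetric. For $j\le M/2$, the vectors
$b_j^{(0)}=b_{j+M/2}^{(0)}$ are drawn independently and uniformly from the unit
sphere of $\R^d$, and $a_j^{(0)}=-a_{j+M/2}^{(0)}=1$. Every $c_j^{(0)}$ is zero. The
neurons cancel in pairs, so $g_{\Theta^{(0)}}=0$.

\subsection{Online Stochastic Gradient Descent}

The samples $z_t=(x_t,y_t)\sim\rho$, $t\ge1$, are independent of each other and of
$\Theta^{(0)}$. Starting from $\Theta^{(1)}=\Theta^{(0)}$, the algorithm sets
\begin{equation}\label{eq:sgd}
\Theta^{(t+1)}=\Theta^{(t)}
-\eta_t\bigl(g_{\Theta^{(t)}}(x_t)-y_t\bigr)\nabla g_{\Theta^{(t)}}(x_t)
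-\eta_t\lambda_t\bigl(\Theta^{(t)}-\Theta^{(0)}\bigr),
\end{equation}
where $\nabla$ is the gradient in $\Theta$ and
\begin{equation}\label{eq:schedule}
\eta_t=\eta(t+1)^{-\theta},\qquad \lambda_t=\frac1\eta(t+1)^{-(1-\theta)}.
\end{equation}
We use \eqref{eq:schedule} to define $\eta_0$ and $\lambda_0$ as well. Expectation
over $z_1,\dots,z_T$ with $\Theta^{(0)}$ held fixed is written $\E_{Z^T}$.

\subsection{Neural Tangent Kernel}

The tangent feature map is $\phi(x)=\nabla g_{\Theta^{(0)}}(x)$. It defines the
empirical NTK
\[
k_M(x,x')=\phi(x)^\top\phi(x')=\frac2M\sum_{j=1}^{M/2}\xi_{b_j^{(0)}}(x,x'),
\]
where
\[
\xi_b(x,x')=\sigma(b^\top x)\sigma(b^\top x')
+(x^\top x'+\gamma^2)\,\sigma'(b^\top x)\sigma'(b^\top x').
\]
The limiting NTK is $k_\infty=\E_b\,\xi_b$, with $b$ uniform on the sphere. The
integral operators of $k_M$ and $k_\infty$ on $\Ltwo$ are denoted by $L_M$ and
$L_\infty$; both are positive semidefinite. If $S:\R^{M(d+2)}\to\Ltwo$ is given by
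$(Sv)(x)=v^\top\phi(x)$, then
\[
SS^*=L_M,\qquad H:=S^*S=\int\phi(x)\phi(x)^\top d\rho_\X,\qquad
S^*g_\rho=\int y\,\phi(x)\,d\rho .
\]

\section{Main Results and Discussion}\label{sec:main}

We work under the assumptions of \cite{cgs}, except that $\rho_\X$ may be degenerate
and $r=\frac12$ is permitted.

\begin{assumption}\label{as:activation}
The function $\sigma$ is of class $C^2$, and for some $C_\sigma>0$ and all $u\in\R$
we have $|\sigma'(u)|\le C_\sigma$, $|\sigma''(u)|\le C_\sigma$ and
$|\sigma(u)|\le1+|u|$.
\end{assumption}

\begin{assumption}\label{as:bounded}
The set $\X$ is the closed unit ball of $\R^d$, $\mathcal Y\subset[-1,1]$, and
$\gamma\in[0,1]$.
\end{assumption}

Put $\kappa^2=4+2C_\sigma^2$. These two assumptions give $\|g_\rho\|_\rho\le1$ and
$|\xi_b|\le\kappa^2$. Hence $\|\phi(x)\|_2\le\kappa$ and $\Tr H\le\kappa^2$, and the
spectra of $H$, $L_M$ and $L_\infty$ lie in $[0,\kappa^2]$.

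\begin{assumption}[Source condition]\label{as:source}
For some $r\in[\frac12,1]$ and $h\in\Ltwo$ we have $g_\rho=L_\infty^rh$. The least
norm of such an $h$ is denoted by $U=\|L_\infty^{-r}g_\rho\|_\rho$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:activation}--\ref{as:source}, run
\eqref{eq:sgd}--\eqref{eq:schedule} with $0<\theta<1$ and
$0<\eta\le\frac{1-\theta}{4\kappa^2}$. Let $T\ge1$, $\delta\in(0,1)$ and
$M\ge T^{4-3\theta}$. With probability at least $1-\delta$ over $\Theta^{(0)}$,
\[
\E_{Z^T}\bigl\|g_{\Theta^{(T+1)}}-g_\rho\bigr\|_\rho^2
\le\widetilde C\,\bigl(T^{-2r(1-\theta)}+T^{-\theta}\bigr)\log\frac2\delta,
\qquad \widetilde C=42+32\,\eta^{-2r}U^2 .
\]
\end{theorem}

\begin{remark}
Theorem~1 of \cite{cgs} asserts this bound, with a constant independent of $T$ and
$M$, when in addition $r>\frac12$, $\theta>\frac12$,
\[
\eta<\min\Bigl\{\tfrac{1-\theta}{4\kappa^2},
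\sqrt{\tfrac{2\theta-1}{60\kappa^4\theta}}\Bigr\}
\quad\text{and}\quad
M\ge\max\bigl\{T^{6-5\theta},\,T^{2(2-\theta)},\,T^{2+2(r+1)(1-\theta)}\bigr\}.
\]
Since $6-5\theta>4-3\theta$, Theorem~\ref{thm:main} contains that statement.
\end{remark}

Making the two exponents equal gives the capacity-independent rate.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}, take $\theta=\frac{2r}{2r+1}$. If
$M\ge T^{1+\frac3{2r+1}}$, then with probability at least $1-\delta$,
\[
\E_{Z^T}\bigl\|g_{\Theta^{(T+1)}}-g_\rho\bigr\|_\rho^2
\le2\widetilde C\,T^{-\frac{2r}{2r+1}}\log\frac2\delta .
\]
\end{corollary}

Our proof uses no result from \cite{cgs}. It is shorter for three reasons.
\begin{itemize}
\item In \cite{cgs} the reference iterate is compared with the path
$(L_M+\lambda_tI)^{-1}L_Mg_\rho$. The drift of this path is estimated in two norms,
by passing from $L_M$ to $L_\infty$ at every step, and the resulting sums produce the
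last two width conditions above. Centering at the mean creates no drift term, and we
pass to $L_\infty$ only once, at time $T$.
\item The gradient noise depends on the current iterate. To handle this, \cite{cgs}
first bounds the expected risk, then the expected squared supremum norm, and only
then the variance. These steps need $\sum_t\eta_t^2$ to be small, which is the origin
of the condition $\theta>\frac12$ and of the second restriction on $\eta$. In our
proof, the covariance bound at one step already controls the noise at the next.
\item In \cite{cgs} one perturbed recursion bounds the parameters, and a second
compares the predictors in the supremum norm. We subtract the two parameter
recursions. The linear part is nonexpansive in the Euclidean norm, so one induction
does both jobs.
\end{itemize}

\section{Proof of Main Results}\label{sec:proof}

Throughout, Assumptions \ref{as:activation} and \ref{as:bounded} hold, and $\theta$
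and $\eta$ are as in Theorem~\ref{thm:main}. Until Section~\ref{sec:final} the
initialization is fixed and the source condition is not used. We abbreviate
$\E=\E_{Z^T}$, $\phi_t=\phi(x_t)$, and
\[
\tau=T^{1-\theta},\qquad \alpha_t=1-\eta_t\lambda_t=\frac t{t+1},\qquad
P_t(s)=\alpha_t-\eta_ts=1-\eta_t(s+\lambda_t).
\]
Let $t\ge1$ and $s\in[0,\kappa^2]$. The condition on $\eta$ gives
\begin{equation}\label{eq:steps}
\eta_t\kappa^2\le\eta\kappa^2\le\frac14\le\alpha_t,\qquad 0\le P_t(s)\le1,\qquad
\sum_{i=1}^T\eta_i\le\frac{\eta\tau}{1-\theta}\le\frac{\tau}{4\kappa^2}.
\end{equation}
If $(u_t)$ is either of the sequences $(\eta_t)$ and $(\lambda_t)$, then
$u_t/u_{t-1}$ equals $\alpha_t^\theta$ or $\alpha_t^{1-\theta}$, so it lies in
$[\alpha_t,1]$. This yields the inequality on which the proof rests:
\begin{equation}\label{eq:key}
P_t(s)\,u_{t-1}+\eta_ts\,u_t
=\alpha_tu_{t-1}-\eta_ts\,(u_{t-1}-u_t)\le u_t .
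\end{equation}

\subsection{Error Decomposition}

The reference SGD trains the linear model $Sv$ on the same samples:
\begin{equation}\label{eq:ref}
v_1=0,\qquad v_{t+1}=\alpha_tv_t-\eta_t(v_t^\top\phi_t-y_t)\phi_t .
\end{equation}
Let $m_t$ be the mean of $v_t$ and $\Sigma_t$ its covariance matrix. Since $v_t$ is
independent of $z_t$,
\begin{equation}\label{eq:condmean}
\E[v_{t+1}\mid v_t]=P_t(H)v_t+\eta_tS^*g_\rho .
\end{equation}
Inserting $Sv_{T+1}$ and splitting it about its mean, we get
\begin{equation}\label{eq:decomp}
\frac12\,\E\|g_{\Theta^{(T+1)}}-g_\rho\|_\rho^2
\le\E\|g_{\Theta^{(T+1)}}-Sv_{T+1}\|_\rho^2
+\|Sm_{T+1}-g_\rho\|_\rho^2+\Tr(H\Sigma_{T+1}).
\end{equation}
The three terms are the \textbf{dynamical error}, the squared \textbf{bias} and the
\textbf{variance}. The last two will be bounded in terms of the single function
\[
f_M=(L_M+\lambda_TI)^{-1}g_\rho .
\]

\subsection{Estimation of the Dynamical Error}

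\begin{proposition}\label{prop:dyn}
If $M\ge\tau^3$, then $\|g_{\Theta^{(T+1)}}-Sv_{T+1}\|_\infty\le\tau^2/\sqrt M$ for
every sequence of samples.
\end{proposition}

The proof uses the usual Taylor estimates.

\begin{lemma}\label{lem:taylor}
For every $\Theta=\Theta^{(0)}+w$ and $x\in\X$,
\[
\|\nabla g_\Theta(x)-\phi(x)\|_2\le\frac{\kappa^2\|w\|_2}{2\sqrt M},\qquad
|g_\Theta(x)-w^\top\phi(x)|\le\frac{\kappa^2\|w\|_2^2}{4\sqrt M}.
\]
\end{lemma}

\begin{proof}
The $j$th block of $\sqrt M\,\nabla g_\Theta(x)$ is
$(\sigma(\zeta),\,a_j\sigma'(\zeta)\bar x)$, where $\zeta=b_j^\top x+\gamma c_j$ and
$\bar x=(x,\gamma)$ has norm at most $\sqrt2$. Let $A$ and $D$ be the distances of
$a_j$ and of $(b_j,c_j)$ from their initial values. Then $\zeta$ has moved by at most
$\sqrt2D$. As $|a_j^{(0)}|=1$, the change in the block has squared norm at most
\[
2C_\sigma^2D^2+2C_\sigma^2(A+\sqrt2D)^2\le8C_\sigma^2(A^2+D^2).
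\]
Summing over $j$ and using $8C_\sigma^2\le(2+C_\sigma^2)^2=\kappa^4/4$ gives the first
bound. The second follows by integrating along the segment from $\Theta^{(0)}$ to
$\Theta$, because $g_{\Theta^{(0)}}=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Write $\hat y_t=v_t^\top\phi_t$. Squaring \eqref{eq:ref} and using
$\eta_t\|\phi_t\|_2^2\le\alpha_t\le1$, we find
\[
\|v_{t+1}\|_2^2-\|v_t\|_2^2
\le\alpha_t\eta_t\bigl[(\hat y_t-y_t)^2-2\hat y_t(\hat y_t-y_t)\bigr]
=\alpha_t\eta_t(y_t^2-\hat y_t^2)\le\eta_t .
\]
By \eqref{eq:steps}, $\kappa\|v_t\|_2\le\sqrt\tau/2$ for all $t\le T+1$.

Now let $w_t=\Theta^{(t)}-\Theta^{(0)}$. Subtracting \eqref{eq:ref} from
\eqref{eq:sgd} gives
\begin{equation}\label{eq:diff}
w_{t+1}-v_{t+1}=P_t(\phi_t\phi_t^\top)(w_t-v_t)-\eta_te_t,
\end{equation}
where $\|P_t(\phi_t\phi_t^\top)\|_\op\le1$ by \eqref{eq:steps}, and
\[
e_t=\bigl(g_{\Theta^{(t)}}(x_t)-w_t^\top\phi_t\bigr)\nabla g_{\Theta^{(t)}}(x_t)
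+(w_t^\top\phi_t-y_t)\bigl(\nabla g_{\Theta^{(t)}}(x_t)-\phi_t\bigr).
\]
We claim that, for $1\le t\le T+1$,
\begin{equation}\label{eq:claim}
\kappa\|w_t-v_t\|_2\le\frac{\tau^2}{2\sqrt M}
\qquad\text{and}\qquad \kappa\|w_t\|_2\le\sqrt\tau .
\end{equation}
Since $M\ge\tau^3$ and $\kappa\|v_t\|_2\le\sqrt\tau/2$, the first inequality implies
the second. Both hold at $t=1$. If they hold at all times $i\le t$, where $t\le T$,
then Lemma~\ref{lem:taylor} and $1\le\tau\le M$ give
\[
\|e_i\|_2\le\frac{\tau}{4\sqrt M}\cdot2\kappa
+2\sqrt\tau\cdot\frac{\kappa\sqrt\tau}{2\sqrt M}\le\frac{2\kappa\tau}{\sqrt M}
\qquad(i\le t).
\]
By \eqref{eq:diff} and \eqref{eq:steps},
$\kappa\|w_{t+1}-v_{t+1}\|_2\le\kappa\sum_{i=1}^t\eta_i\|e_i\|_2\le\tau^2/(2\sqrt M)$,
which proves \eqref{eq:claim}. Finally, Lemma~\ref{lem:taylor} and \eqref{eq:claim}
show that
\[
\|g_{\Theta^{(T+1)}}-Sw_{T+1}\|_\infty+\|S(w_{T+1}-v_{T+1})\|_\infty
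\le\frac{\tau}{4\sqrt M}+\frac{\tau^2}{2\sqrt M}\le\frac{\tau^2}{\sqrt M}.\qedhere
\]
\end{proof}

\subsection{Estimation of the Bias}

\begin{proposition}\label{prop:bias}
We have $\|Sm_{T+1}-g_\rho\|_\rho\le2\lambda_T\|f_M\|_\rho$. Moreover,
$\|m_t\|_2^2\le\langle g_\rho,f_M\rangle_\rho$ for $1\le t\le T+1$.
\end{proposition}

\begin{proof}
Define polynomials by $p_0=0$ and $p_t=P_tp_{t-1}+\eta_t$. The residuals
$q_t(s)=1-sp_t(s)$ satisfy $q_t=P_tq_{t-1}+\eta_t\lambda_t$. By \eqref{eq:condmean}
and $HS^*=S^*L_M$,
\[
m_{t+1}=S^*p_t(L_M)g_\rho,\qquad g_\rho-Sm_{t+1}=q_t(L_M)g_\rho .
\]
For $s\in[0,\kappa^2]$ and $t\ge0$ we have
\begin{equation}\label{eq:filter}
0\le p_t(s)\le\frac1{s+\lambda_t},\qquad s\,q_t(s)\le\lambda_t .
\end{equation}
Indeed, this holds at $t=0$ because $\kappa^2\le1/\eta=\lambda_0$. If it holds at
$t-1$, then $p_t(s)\ge0$, and $\lambda_t\le\lambda_{t-1}$ and \eqref{eq:key} give
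\[
p_t(s)\le\frac{P_t(s)}{s+\lambda_t}+\eta_t=\frac1{s+\lambda_t},\qquad
s\,q_t(s)\le P_t(s)\lambda_{t-1}+\eta_ts\lambda_t\le\lambda_t .
\]

It follows from \eqref{eq:filter} that $0\le q_T(s)\le1$, and so
$0\le(s+\lambda_T)q_T(s)\le2\lambda_T$. Since $g_\rho=(L_M+\lambda_TI)f_M$, this
proves the first assertion. For $0\le t\le T$, \eqref{eq:filter} also gives
$s\,p_t(s)^2\le1/(s+\lambda_T)$. Therefore
$\|m_{t+1}\|_2^2=\langle g_\rho,L_Mp_t(L_M)^2g_\rho\rangle_\rho
\le\langle g_\rho,f_M\rangle_\rho$.
\end{proof}

\subsection{Estimation of the Variance}

\begin{proposition}\label{prop:var}
Let $V=1+\kappa^2\langle g_\rho,f_M\rangle_\rho$. Then $\Sigma_{t+1}\preceq4V\eta_tI$
for $0\le t\le T$, and $\Tr(H\Sigma_{T+1})\le VT^{-\theta}$.
\end{proposition}

\begin{proof}
We have $\Sigma_1=0$. Suppose that $\Sigma_t\preceq4V\eta_{t-1}I$, where
$1\le t\le T$. By the independence of $v_t$ and $z_t$, Proposition~\ref{prop:bias}
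and \eqref{eq:steps},
\[
\E\bigl[(v_t^\top\phi_t-y_t)^2\mid z_t\bigr]
=(m_t^\top\phi_t-y_t)^2+\phi_t^\top\Sigma_t\phi_t\le2V+4V\eta\kappa^2\le4V .
\]
Apply the law of total covariance to \eqref{eq:ref}, conditioning on $v_t$. The
conditional mean is \eqref{eq:condmean}, and the conditional covariance is at most
the conditional second moment of $\eta_t(v_t^\top\phi_t-y_t)\phi_t$. Thus
\begin{align*}
\Sigma_{t+1}
&\preceq P_t(H)\Sigma_tP_t(H)
+\eta_t^2\,\E\bigl[(v_t^\top\phi_t-y_t)^2\phi_t\phi_t^\top\bigr]\\
&\preceq4V\bigl(\eta_{t-1}P_t(H)+\eta_t^2H\bigr)\preceq4V\eta_tI .
\end{align*}
The second step uses $P_t(H)^2\preceq P_t(H)$, and the third is \eqref{eq:key} with
$u_t=\eta_t$ at each eigenvalue of $H$. This closes the induction, and
$\Tr(H\Sigma_{T+1})\le4V\eta_T\kappa^2\le VT^{-\theta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}
\label{sec:final}

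\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda=\lambda_T$ and $\ell=\log(2/\delta)>\frac12$. The width condition says
that $\tau^4/M\le T^{-\theta}$. In particular $M\ge\tau^3$, so \eqref{eq:decomp} and
the three propositions give, for every initialization,
\begin{equation}\label{eq:oracle}
\E\|g_{\Theta^{(T+1)}}-g_\rho\|_\rho^2
\le8\lambda^2\|f_M\|_\rho^2
+\bigl(4+2\kappa^2\langle g_\rho,f_M\rangle_\rho\bigr)T^{-\theta}.
\end{equation}

We compare $f_M$ with $f_\infty=(L_\infty+\lambda I)^{-1}g_\rho$. For
$s\in[0,\kappa^2]$ and $\frac12\le r\le1$ we have $s^r/(s+\lambda)\le\lambda^{r-1}$
and $s^{2r}/(s+\lambda)\le\kappa^{4r-2}$. Assumption~\ref{as:source} therefore yields
\[
\lambda\|f_\infty\|_\rho\le\lambda^rU,\qquad
\kappa^2\langle g_\rho,f_\infty\rangle_\rho\le\kappa^{4r}U^2 .
\]
Since $f_M-f_\infty=(L_M+\lambda I)^{-1}(L_\infty-L_M)(L_\infty+\lambda I)^{-1}g_\rho$
and $\|g_\rho\|_\rho\le1$, the distance $\varepsilon=\|f_M-f_\infty\|_\rho$ is at
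most $\lambda^{-2}\|L_M-L_\infty\|_\op$. Also
$\kappa^2/\lambda=\eta\kappa^2(T+1)^{1-\theta}\le\tau/2$. By Lemma~\ref{lem:conc},
with probability at least $1-\delta$ we have
$\|L_M-L_\infty\|_\op^2\le8\kappa^4\ell/M$, and then
\[
\lambda^2\varepsilon^2\le\frac{2\tau^2\ell}{M}\le2\ell\,T^{-\theta},\qquad
\kappa^4\varepsilon^2\le\frac{\tau^4\ell}{2M}\le\ell^2 .
\]
Substituting $\|f_M\|_\rho^2\le2\|f_\infty\|_\rho^2+2\varepsilon^2$ and
$\langle g_\rho,f_M\rangle_\rho\le\langle g_\rho,f_\infty\rangle_\rho+\varepsilon$
into \eqref{eq:oracle}, we arrive at
\[
\E\|g_{\Theta^{(T+1)}}-g_\rho\|_\rho^2
\le16\lambda^{2r}U^2+\bigl(4+2\kappa^{4r}U^2+34\ell\bigr)T^{-\theta}.
\]
The theorem follows from $\lambda\le\eta^{-1}T^{-(1-\theta)}$, $\kappa^2\le\eta^{-1}$
and $1\le2\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $\theta=\frac{2r}{2r+1}$ we have $2r(1-\theta)=\theta$ and
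$4-3\theta=1+\frac3{2r+1}$.
\end{proof}

\section{Appendix}\label{sec:appendix}

We recall McDiarmid's inequality \cite{mcdiarmid}. Let $F$ be a measurable function
of $n$ independent random variables that changes by at most $c$ when any one of them
is changed. Then $F\le\E F+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least
$1-\delta$. The following application is standard for random features; compare
\cite{rahimi}. In this section, expectations are over the initialization.

\begin{lemma}\label{lem:conc}
Under Assumptions \ref{as:activation} and \ref{as:bounded}, for every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|L_M-L_\infty\|_\op^2\le\frac{8\kappa^4}{M}\log\frac2\delta .
\]
\end{lemma}

\begin{proof}
Let $F$ be the norm of $k_M-k_\infty$ in $L^2(\rho_\X\otimes\rho_\X)$. By the
Cauchy--Schwarz inequality, $\|L_M-L_\infty\|_\op\le F$. The kernel $k_M$ is an
average of $n=M/2$ independent kernels, each with mean $k_\infty$ and bounded by
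$\kappa^2$. Hence $\E F^2\le\kappa^4/n$, and replacing one of these kernels changes
$F$ by at most $2\kappa^2/n$. With probability at least $1-\delta$, therefore,
\[
F^2\le\frac{\kappa^4}{n}\Bigl(1+\sqrt{2\log(1/\delta)}\Bigr)^2
\le\frac{\kappa^4}{n}\Bigl(2+4\log\frac1\delta\Bigr)
\le\frac{8\kappa^4}{M}\log\frac2\delta .\qedhere
\]
\end{proof}

\end{document}
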